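# ESTIMATION OF VARYING COEFFICIENT MODELS WITH A MISMEASURED INDEX FROM THE TAIL OF ONE REGRESSOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a varying coefficient model can be estimated when its index is measured only once, with an error of unknown distribution. Suppose that one regressor is unbounded, and that its coefficient function crosses its value at the point of interest only once, with positive slope. Under conditional mean, boundedness, smoothness, overlap and rank conditions, a reverse regression in the tail of this regressor recovers every coefficient at that point. We find the minimax rates, logarithmic factors included, as functions of the tail. For a Pareto-type tail and normal measurement error, the rates are polynomial, and neither knowledge of the error distribution nor a fixed number of repeated measurements improves them. If either unboundedness or single crossing is dropped, no polynomial minimax rate is possible under normal error.

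## 1. INTRODUCTION

In the varying coefficient model of Hastie and Tibshirani (1993), the effect of each regressor depends on an index. When the index is mismeasured, the model is

$$Y=X_1\beta_1(W^*)+\cdots+X_k\beta_k(W^*)+U,\qquad E[U|X,W^*]=0,\qquad W=W^*+\epsilon, \tag{1.1}$$

and only $(Y,X,W)$ is observed. Dong, Otsu and Taylor (2022), hereafter DOT, estimate $\beta(w^*)$ by deconvolution. They need either the distribution of $\epsilon$ or a second measurement of $W^*$. When $\epsilon$ is normal their rates are logarithmic, as in nonparametric errors-in-variables regression (Fan and Truong, 1993).

Model (1.1) has a feature that nonparametric regression lacks. The signal is multiplied by $X$, while the conditional variance of $U$ is bounded in DOT's assumptions. Thus $Y/X_1$ is an accurate reading of $\beta_1(W^*)$ when $|X_1|$ is large. Can such observations replace the second measurement, and how much information do they carry?

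In this paper, we answer these questions when $X_1$ is unbounded, the other regressors and their coefficients are bounded, and $\beta_1$ satisfies a single crossing condition at $w^*$. The other coefficients have no shape restriction. We also require $p\ge2$ derivatives near $w^*$, a Lipschitz conditional density of $W^*$ that is bounded away from zero there, and a rank condition in the tail. Both $U$ and $\epsilon$ need only have conditional mean zero and bounded conditional variance.

We obtain the minimax rate for each coefficient. If $P(|X_1|>r)\asymp r^{-\kappa}$, the rates for $\beta_1(w^*)$ and for the other coefficients are, respectively,

$$\left(\frac{(\log n)^{\kappa/2}}{n}\right)^{\frac{p}{2p+1+\kappa(p+1)/2}}\quad\text{and}\quad\left(\frac{(\log n)^{\kappa+2}}{n}\right)^{\frac{p}{2p+1+(\kappa+2)(p+1)}}. \tag{1.2}$$

Two aspects of this result are not suggested by the argument above. First, the other coefficients can be recovered, although their contribution to $Y/X_1$ vanishes as fast as that of $U$. Second, the rates (1.2) remain optimal when $\epsilon$ is normal with known variance and a fixed number of repeated measurements is available. In that case, the side information on which deconvolution relies has no effect on the minimax rate.

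Several papers identify errors-in-variables models without side information. Schennach and Hu (2013) use independence between the true regressor and both errors, and Ben-Moshe, D'Haultfœuille and Lewbel (2017) use dependence between the true regressor and an included covariate. We use neither: $U$ may be heteroskedastic, and $X$ may be independent of $W^*$.

Our argument is a form of identification at infinity (Chamberlain, 1986, Andrews and Schafgans, 1998), where rates are known to depend on tails (Khan and Tamer, 2010). Bodik and Thams (2026) use extreme treatments to remove confounding, with rates that depend on a tail index. The closest minimax analysis that we know is by Holzmann and Meister (2020), who estimate a random coefficient density under a heavy-tailed design. Like theirs, our lower bound uses two models that can be told apart only when the regressor is large. Their problem has no latent index and no conditional mean restriction to preserve.

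In our reverse regression, $U/X_1$ acts as a small measurement error. Chesher (1991) and Evdokimov and Zeleneev (2024) show, under smoothness conditions, that such an error causes a bias of the order of its variance. Here the conditional distribution of $U$ need not be smooth. The worst-case bias is then larger, and our lower bound shows that this loss cannot be avoided. Our estimator of the other coefficients borrows the idea of undersmoothing and then averaging from Fan and Zhang (1999).

Section 2 presents the estimator and its rates when the error distribution is unknown. Section 3 gives lower bounds that hold even when it is known. Section 4 evaluates the rates in examples, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. CASE OF UNKNOWN MEASUREMENT ERROR DISTRIBUTION

**2.1. Setup and estimator.** We observe an i.i.d. sample $\{Y_i,X_i,W_i\}_{i=1}^n$ from (1.1). Write $X=(X_1,X_{-1}^\top)^\top$ and partition $\beta$ in the same way. The vector $X_{-1}$ may contain a constant, and it is absent if $k=1$. Primes denote derivatives, and $\phi^{\rm ft}(t)=\int e^{itu}\phi(u)du$.

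Fix $w^*\in\mathbb R$, an integer $p\ge2$ and a constant $L\ge10$, and let $I=[w^*-1,w^*+1]$.

**Assumption X.**

(1): $G(r)=P(|X_1|>r)$ is continuous and positive on $(0,\infty)$, and $X_{-1}$ is bounded.

(2): For $T=(1,rX_{-1}^\top/X_1)^\top$, it holds that $\liminf_{r\to\infty}\lambda_{\min}(E[TT^\top\,|\,|X_1|>r])>0$.

**Assumption M.**

(1): $E[U|X,W^*]=0$ and $E[\epsilon|Y,X,W^*]=0$. Each of $E[U^2|X,W^*]$, $E[\epsilon^2|Y,X,W^*]$ and $E[(W^*-w^*)^2|X]$ is at most $L$.

(2): Each $\beta_j$ is $p$ times continuously differentiable on $I$, with $|\beta_j^{(l)}|\le L$ on $I$ for $0\le l\le p$. For $j\ge2$, $|\beta_j|\le L$ on $\mathbb R$.

(3): Given $X=x$, the variable $W^*$ has a density $f(\cdot|x)$ on $I$, which is $L$-Lipschitz and takes values in $[1/L,L]$.

**Assumption SC.** $\beta_1'\ge1/L$ on $I$, and $\operatorname{sgn}(w-w^*)\{\beta_1(w)-\beta_1(w^*)\}\ge1/L$ for $w\notin I$.

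Assumption X concerns observed variables only, and it allows arbitrarily thin tails. Assumption M (1) permits asymmetric and heteroskedastic measurement error, and it does not restrict the zeros of the error characteristic function. Assumption M (3) is an overlap condition: values of $W^*$ near $w^*$ must still occur when $X_1$ is large. Assumption SC is the single crossing condition. It holds if $\beta_1$ is nondecreasing with slope at least $1/L$ on $I$, as is the function $\beta_1(w)=w$ in DOT's simulations. For a decreasing coefficient, replace $X_1$ by $-X_1$.

We fix the distribution of $X$ and write $\mathcal P$ for the set of models that satisfy Assumptions M and SC.

To motivate the estimator, let $Z=Y/X_1$, let $\gamma$ be the inverse of $\beta_1$ on $I$, and put $\theta(z)=\gamma'(z)\beta_{-1}(\gamma(z))$. For large $|X_1|$, a Taylor expansion suggests

$$W\approx\gamma(Z)-\frac{X_{-1}^\top}{X_1}\theta(Z)+\epsilon-\gamma'(Z)\frac{U}{X_1}.$$

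This is again a varying coefficient model. Its index $Z$ is observed, and the measurement error is now in the response.

Let $K$ and $\tilde K$ be smooth functions supported on $[-1,1]$ that integrate to one, with $K\ge0$ and $\int u^l\tilde K(u)du=0$ for $1\le l<p$. Given a threshold $r$ and a bandwidth $a$, let $\check z$ minimise

$$\sum_{i:|X_{1i}|>r}(W_i-w^*)1\{Z_i\le z\}$$

over $z\in\mathbb R$. This is a pilot estimator of maximum score type (Manski, 1975). Next, for each $z$, minimise

$$\sum_{i:|X_{1i}|>r}K\Big(\frac{Z_i-z}{a}\Big)\Big\{W_i-\sum_{l=0}^{p-1}\Big(\frac{Z_i-z}{a}\Big)^lT_i^\top c_l\Big\}^2 \tag{2.1}$$

over $c_0,\dots,c_{p-1}\in\mathbb R^k$. Write the solution for $c_0$ as $(\hat\gamma(z),-\hat\theta(z)^\top/r)^\top$.

Let $\rho(h)=h^{-(p+1)}\log(1/h)$, and define $a_n$ and $b_n$ by

$$nG\big(\rho(a_n)^{1/2}\big)\,a_n^{2p+1}=1,\qquad nG\big(\rho(b_n)\big)\,\rho(b_n)^{-2}\,b_n^{2p+1}=1. \tag{2.2}$$

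Both left-hand sides are continuous and strictly increasing in the bandwidth. So for large $n$ there are unique solutions in $(0,1/2)$, and they tend to zero. Our estimators are

$$\hat\beta_1(w^*)\in\arg\min_{|z-\check z|\le a}|\hat\gamma(z)-w^*|,\qquad\text{with }(r,a)=(\rho(a_n)^{1/2},a_n), \tag{2.3}$$

$$\hat\beta_{-1}(w^*)=\frac1{b_n}\int_{|z-\check z|\le b_n\log(1/b_n)}\tilde K\Big(\frac{\hat\gamma(z)-w^*}{b_n}\Big)\hat\theta(z)dz,\qquad\text{with }(r,a)=(\rho(b_n),b_n^2). \tag{2.4}$$

Each is set to zero if (2.1) is singular somewhere in the relevant range of $z$. No derivative has to be estimated in (2.4), because the factor $\gamma'$ in $\theta$ is the Jacobian of the substitution $w=\gamma(z)$. The tuning parameters depend on $p$ and $G$, which we treat as known.

**2.2. Asymptotic properties.** Put $h_{n,1}=a_n$, and $h_{n,j}=b_n$ for $j\ge2$.

**Theorem 1.** *Under Assumption X, for each $j=1,\dots,k$,*

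$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(|\hat\beta_j(w^*)-\beta_j(w^*)|>Ch_{n,j}^p\big)=0.$$

With bandwidth $h$, the error for $\beta_1$ has three parts. These are a smoothing bias $h^p$, a bias $\log r/(r^2h)$ caused by $U/X_1$, and a standard deviation $\{nG(r)h\}^{-1/2}$. For the other coefficients, the last two are multiplied by $r$. Equations (2.2) balance the three parts. The main difficulty is to prevent the smoothing bias of $\gamma$ from also being multiplied by $r$. The small bandwidth $b_n^2$ and an orthogonality property of (2.1) together achieve this.

If the error is classical, single crossing at one point identifies the whole model.

**Corollary 1.** *Let Assumption X hold. Consider the models in $\mathcal P$ in which $\epsilon$ is independent of $(Y,X,W^*)$ and has a characteristic function that is nonzero on a dense set. Within this class, the distribution of $(Y,X,W)$ determines those of $\epsilon$ and $(Y,X,W^*)$. Hence it determines $\beta(w)$ for almost every $w$, under the law of $W^*$, at which the conditional support of $X$ spans $\mathbb R^k$.*

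## 3. CASE OF KNOWN MEASUREMENT ERROR DISTRIBUTION

**3.1. Setup.** Let $\mathcal P(f_\epsilon)$ consist of the models in $\mathcal P$ in which $\epsilon$ is independent of $(Y,X,W^*)$ and has the known density $f_\epsilon$. We measure the smoothness of this density by

$$\tau(t)=\inf\{\|f_\epsilon-\phi\|_1:\ \phi\in L^1,\ \phi^{\rm ft}=0\text{ outside }[-t,t]\}.$$

Fix $j\in\{1,\dots,k\}$.

**Assumption E.**

(1): $f_\epsilon$ has mean zero and variance at most $L$. Also, $\sqrt{f_\epsilon}$ is absolutely continuous with a square-integrable derivative.

(2): $n\tau(h_{n,j}^{-\vartheta})\to0$ for some $\vartheta\in(0,1)$.

Assumption E (1) requires finite Fisher information. Assumption E (2) says that the error is too smooth for deconvolution to resolve features of width $h_{n,j}^{\vartheta}$.

We call a sequence $\psi_n$ a *lower rate* for $\beta_j(w^*)$ over a class $\mathcal Q$ if, for some $c_0>0$,

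$$\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal Q}P\big(|\tilde\beta-\beta_j(w^*)|\ge c_0\psi_n\big)\ge1/4,$$

where the infimum is over all estimators.

**3.2. Lower bounds.**

**Theorem 2.** *Let Assumption X hold.*

*(i): Under Assumption E, $h_{n,j}^p$ is a lower rate for $\beta_j(w^*)$ over $\mathcal P(f_\epsilon)$.*

*(ii): There is a density that satisfies Assumption E for every $G$ and $j$. Hence $h_{n,j}^p$ is the minimax rate over $\mathcal P$.*

*(iii): Let $f_\epsilon$ be the $N(0,\sigma^2)$ density with $0<\sigma^2\le L$, and suppose that $h_{n,j}=O((\log n)^{-\iota})$ for some $\iota>1/2$. Then $h_{n,j}^p$ is the minimax rate over $\mathcal P(f_\epsilon)$. This remains true if each $W_i^*$ is measured a fixed number of times with independent $N(0,\sigma^2)$ errors.*

The deconvolution rate under normal error is $(\log n)^{-p/2}$. Part (iii) therefore says that whenever the tail estimator improves on this rate by at least a power of $\log n$, no use of the remaining observations or of the error distribution improves the rate further.

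The next result shows that a polynomial rate needs both of our main restrictions.

**Theorem 3.** *Let $f_\epsilon$ be the $N(0,\sigma^2)$ density with $0<\sigma^2\le L$, and let $j\in\{1,\dots,k\}$.*

*(i): If $X$ is bounded, then $(\log n)^{-\iota p}$ is a lower rate for $\beta_j(w^*)$ over $\mathcal P(f_\epsilon)$ for every $\iota>1/2$.*

*(ii): If Assumption SC is removed from the definition of $\mathcal P(f_\epsilon)$, then $(\log n)^{-p/2}$ is a lower rate for $\beta_j(w^*)$, whatever the distribution of $X$.*

## 4. EXAMPLES

Suppose that $X_{-1}$ is bounded and independent of $X_1$, and that $E[X_{-1}X_{-1}^\top]$ is nonsingular. Conditioning on $X_{-1}$ shows that Assumption X (2) holds if $\operatorname{Var}(r/X_1\,|\,|X_1|>r)$ stays away from zero. This is so if $G(r)\asymp r^{-\kappa}$. It is also so if $X_1$ is symmetric and $\limsup_{r\to\infty}G(2r)/G(r)<1$.

**4.1. Pareto-type tails.** If $G(r)\asymp r^{-\kappa}$ with $\kappa>0$, solving (2.2) gives (1.2), and Theorem 2 (iii) applies.

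For a known ordinary smooth error of order $\alpha$, the rate in DOT is $n^{-p/(2p+1+2\alpha)}$. Up to logarithms, (1.2) is this rate with

$$\alpha=\frac{\kappa(p+1)}4\quad\text{for }\beta_1,\qquad\alpha=\frac{(\kappa+2)(p+1)}2\quad\text{for }\beta_{-1}.$$

Within $\mathcal P$, the tail of $X_1$ thus caps the degree of ill-posedness, however smooth the error is.

The tail need not be very heavy. If $X=(X_1,1)^\top$ and $X_1$ has a $t$ distribution with five degrees of freedom, then $X$ has the finite fourth moments that DOT require. For $p=2$, the rates are $n^{-4/25}$ and $n^{-1/13}$, up to logarithms.

**4.2. Thin tails.** If $\log\{1/G(r)\}\asymp r^\varsigma$ with $\varsigma>0$, the minimax rates over $\mathcal P$ are

$$a_n^p\asymp\Big(\frac{\log\log n}{(\log n)^{2/\varsigma}}\Big)^{p/(p+1)},\qquad b_n^p\asymp\Big(\frac{\log\log n}{(\log n)^{1/\varsigma}}\Big)^{p/(p+1)}.$$

A centred normal regressor ($\varsigma=2$) still gives consistency from one measurement, but only at logarithmic rates.

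## 5. CONCLUSION

Under Assumptions X, M and SC, the tail of one regressor replaces the repeated measurement in a varying coefficient model, and it determines the minimax rate of every coefficient.

Three questions remain open. We have not determined the minimax rate for a general known ordinary smooth error, where deconvolution can be faster. Our least favourable disturbances are controlled only through their conditional variance, so stronger restrictions on $U$ may permit faster rates. Finally, we have not studied data-driven tuning or inference.

## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** In all appendices we take $w^*=0$ without loss of generality, and $n$ is large. Here, constants in $\lesssim$ depend only on $p$, $L$, the kernels and the distribution of $X$. All stochastic orders are uniform over $\mathcal P$.

Let $z_0=\beta_1(0)$, $Z^*=\beta_1(W^*)$ and $N=[z_0-1/(2L),z_0+1/(2L)]$, so that $N\subset\beta_1(I)$. On $\beta_1(I)$, the function $\gamma$ has $p$ bounded continuous derivatives and $\theta$ has $p-1$. The function $g(z|x)=f(\gamma(z)|x)\gamma'(z)$ is the conditional density of $Z^*$ on the event $\{W^*\in I\}$. It is Lipschitz and bounded away from zero and infinity, uniformly in $x$. Define

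$$D=Z-Z^*=\frac{X_{-1}^\top\beta_{-1}(W^*)+U}{X_1},\qquad\xi=\Big\{W-\gamma(Z)+\frac{X_{-1}^\top\theta(Z)}{X_1}\Big\}1\{Z\in N\}.$$

On $\{|X_1|>r\}$, the vector $T$ is bounded, and Assumptions M and SC give

$$E[D^2|X,W^*]\lesssim r^{-2},\qquad\operatorname{sgn}(W^*)(Z^*-z_0)\ge\min(|W^*|,1)/L. \tag{A.1}$$

Let $m=nG(r)$, $E_r[V]=E[V\,|\,|X_1|>r]$ and $\hat E[V]=m^{-1}\sum_i1\{|X_{1i}|>r\}V_i$. Then $\hat E[V]$ has mean $E_r[V]$ and variance at most $E_r[V^2]/m$.

We treat the two choices of tuning parameters together.

*Case 1:* $a=a_n$, $r=\rho(a)^{1/2}$, $m=a^{-(2p+1)}$ and $J_n=[z_0-2a,z_0+2a]$.

*Case 2:* $b=b_n$, $\lambda=\log(1/b)$, $a=b^2$, $r=\lambda b^{-(p+1)}$, $m=r^2b^{-(2p+1)}$ and $J_n=[z_0-2b\lambda,z_0+2b\lambda]$.

In both cases $|J_n|\ge a$, and direct substitution gives

$$ra\to\infty,\qquad r^{-2}\log r\lesssim a^{p+1},\qquad(|J_n|/m)^{1/2}\lesssim a^{p+1}. \tag{A.2}$$

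**A.1. Proof of Theorem 1.**

*Step 1: the pilot estimator.* Let $\hat F(z)=\hat E[W1\{Z\le z\}]$, which has mean $F(z)=E_r[W^*1\{Z\le z\}]$. For a pointwise measurable VC class, the expected supremum of the empirical process is at most a constant, depending only on the VC index, times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). With the envelope $|W|1\{|X_1|>r\}$, this and (A.2) give

$$\sup_z|\hat F(z)-F(z)|=O_p(m^{-1/2})=O_p(a^{p+1/2}).$$

Up to an additive constant, $F(z)$ equals

$$\bar F(z)=E_r\big[|W^*|\big(1\{W^*>0,Z\le z\}+1\{W^*\le0,Z>z\}\big)\big].$$

By (A.1) and Chebyshev's inequality,

$$\bar F(z_0)\lesssim\int_0^1w\min\{1,(rw)^{-2}\}dw+r^{-2}\lesssim r^{-2}\log r\lesssim a^{p+1}.$$

Since $\hat F(\check z)\le\hat F(z_0)$ and $p\ge2$, it follows that $\bar F(\check z)=o_p(a^2)$.

If $z>z_0+a$, then $0<W^*\le a/(2L)$ and $|D|\le a/2$ together imply $Z\le z$. As $ra\to\infty$, (A.1) and Assumption M (3) give $\bar F(z)\gtrsim a^2$. The case $z<z_0-a$ is symmetric. Hence

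$$P(|\check z-z_0|\le a)\to1. \tag{A.3}$$

*Step 2: expansion of the local fit.* Let $u=(Z-z)/a$, $q(u)=(1,u,\dots,u^{p-1})^\top$, $\Phi=q(u)\otimes T$ and $\eta=a+1/(ra)$. Define

$$\hat S(z)=a^{-1}\hat E[K(u)\Phi\Phi^\top],\qquad S(z)=Q\otimes\Sigma(z),$$

where $Q=\int Kqq^\top$ and $\Sigma(z)=E_r[TT^\top g(z|X)]$. By Assumption X (2), $S^{-1}$ is bounded and Lipschitz on $N$. All orders in this step are uniform in $z\in J_n$. Lemmas 1 (ii) and 2 and the Lipschitz property of $g$ give

$$\hat S(z)=S(z)+O_p(\eta).$$

In particular, (2.1) is nonsingular on $J_n$ with probability tending to one.

Expand $\gamma$ around $z$ to degree $p-1$, and $\theta$ to degree $p-2$. On $\{|u|\le1\}$ this gives

$$W=\Phi^\top c(z)+\xi+\varrho(z,Z)+\tilde\varrho,$$

where $c(z)$ is nonrandom with first block $(\gamma(z),-\theta(z)^\top/r)^\top$. Here $\varrho$ is the Taylor remainder of $\gamma$. It is $O(a^p)$, and both of its partial derivatives are $O(a^{p-1})$. The remainder from $\theta$ satisfies $|\tilde\varrho|\lesssim a^{p-1}/r\le a^p\eta$.

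The solution $\hat c$ of (2.1) therefore satisfies $\hat c-c=\hat S^{-1}(R_1+R_2+R_3)$, where

$$R_1=a^{-1}\hat E[K(u)\Phi\xi],\qquad R_2=a^{-1}\hat E[K(u)\Phi\varrho],\qquad R_3=a^{-1}\hat E[K(u)\Phi\tilde\varrho].$$

By Lemmas 1 (iii) and 2 and (A.2), $R_1=O_p(a^p)$. Since $a^{-1}\hat E[K(u)]$ is an entry of $\hat S$, we have $R_3=O_p(a^p\eta)$.

For $R_2$, apply Lemmas 1 (ii) and 2 to $a^{-p}K(u)\Phi\varrho$. The first entry of $T$ is one, so $E_r[Tg(z|X)]=\Sigma(z)e_1$, where $e_j$ denotes the $j$th unit vector. As $\varrho(z,\cdot)$ does not depend on $X$, we obtain

$$R_2=v(z)\otimes\Sigma(z)e_1+O_p(a^p\eta),\qquad v(z)=\int K(u)q(u)\varrho(z,z+au)du=O(a^p).$$

Combining these results,

$$\hat c(z)-c(z)=S(z)^{-1}R_1(z)+\{Q^{-1}v(z)\}\otimes e_1+O_p(a^p\eta), \tag{A.4}$$

and in particular

$$\sup_{J_n}|\hat\gamma-\gamma|=O_p(a^p),\qquad\sup_{J_n}|\hat\theta-\theta|=O_p(ra^p). \tag{A.5}$$

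*Step 3: the first coefficient.* Consider Case 1, and write $\hat z=\hat\beta_1(0)$. On the event in (A.3), the range in (2.3) contains $z_0$ and lies in $J_n$. Thus $|\hat\gamma(\hat z)|\le|\hat\gamma(z_0)|$. Since $\gamma(z_0)=0$ and $\gamma'\ge1/L$,

$$|\hat z-z_0|\le L|\gamma(\hat z)|\le2L\sup_{J_n}|\hat\gamma-\gamma|=O_p(a_n^p).$$

*Step 4: the other coefficients.* Consider Case 2. Let $\Pi$ select entries $2,\dots,k$ of the first block. Then $\Pi$ annihilates the second term of (A.4). Also, $ra^p\eta=\lambda b^{p+1}+b^{2p-2}\lesssim b^p$. Hence, uniformly on $J_n$,

$$\hat\theta(z)-\theta(z)=-r\Pi S(z)^{-1}R_1(z)+O_p(b^p). \tag{A.6}$$

Let $\omega(z)=b^{-1}\tilde K(\gamma(z)/b)$ on $N$, and $\omega=0$ elsewhere. It is supported in $\{|z-z_0|\le Lb\}$. On the event in (A.3), the range of integration in (2.4) contains this set and lies in $J_n$.

Since $ra^p=\lambda b^{p-1}\to0$, (A.5) gives $\sup_{J_n}|\hat\theta|=O_p(1)$. So replacing $\hat\gamma$ by $\gamma$ in (2.4) changes the estimator by $O_p(b\lambda\cdot b^{-2}a^p)=O_p(\lambda b^{2p-1})$, which is $o_p(b^p)$. Moreover,

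$$\int\omega(z)\theta(z)dz=\frac1b\int\tilde K(w/b)\beta_{-1}(w)dw=\beta_{-1}(0)+O(b^p).$$

As $\int|\omega|\lesssim1$, (A.6) and a change of variables give

$$\hat\beta_{-1}(0)-\beta_{-1}(0)=-\frac rb\hat E[\Psi(Z)\xi]+O_p(b^p),$$

where

$$\Psi(z)=b\int\omega(z-au)\,\Pi S(z-au)^{-1}\{q(u)\otimes T\}K(u)du.$$

The function $\Psi$ is bounded, is supported in $\{|z-z_0|\le2Lb\}$, and has Lipschitz constant $O(1/b)$. By Lemma 1 (iii), the mean of $(r/b)\hat E[\Psi(Z)\xi]$ is $O(\log r/(rb))=O(b^p)$. By Lemma 1 (i), its variance is $O(r^2/(mb))=O(b^{2p})$. The conclusion follows. $\square$

**A.2. Proof of Corollary 1.** By Theorem 1, the distribution of the data determines $z_0$. Take $(r,a)$ as in Case 1, and let $u=(Z-z_0)/a$. Lemma 1 (ii) gives $E_r[K(u)]\asymp a$.

If $W^*\in I$ and $K(u)\ne0$, then $|W^*|\le L(a+|D|)$. By (A.1), the event $\{W^*\notin I\}$ contributes $O(r^{-2})$ to $E_r[K(u)|W^*|]$. Thus $E_r[K(u)|W^*|]\lesssim a^2+1/r=o(a)$. By independence, for every $t$,

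$$\frac{E_r[K(u)e^{itW}]}{E_r[K(u)]}=E[e^{it\epsilon}]\,\frac{E_r[K(u)e^{itW^*}]}{E_r[K(u)]}\to E[e^{it\epsilon}].$$

So the distribution of $\epsilon$ is identified. The characteristic function of $(Y,X,W^*)$ follows by division and continuity. Finally, $E[Y|X,W^*]=X^\top\beta(W^*)$ gives the claim about $\beta$. $\square$

## APPENDIX B. PROOFS FOR SECTION 3

**Notation.** Fix $j$, and let $h=h_{n,j}$ and $\lambda=\log(1/h)$. Put $r=\rho(h)^{1/2}$ if $j=1$, and $r=\rho(h)$ otherwise. Let $\delta=c_0h^p$, where $c_0\in(0,1)$ is chosen below. Constants in $\lesssim$ may now depend on $f_\epsilon$ and $\vartheta$, but not on $c_0$ or $n$.

Let $f_0(w)=(2/\pi)(1+w^2)^{-2}$. This density has second moment one, satisfies $|f_0'|\le1$, and lies in $[1/(2\pi),2/\pi]$ on $I$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$.

Let $\Lambda$ be a real, even Schwartz function such that $\Lambda^{\rm ft}$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. This is a flat-top kernel (McMurry and Politis, 2004). With $\Lambda_\ell(u)=\ell^{-1}\Lambda(u/\ell)$, define

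$$\bar\Lambda=\frac1{(1-\vartheta)\lambda}\int_h^{h^\vartheta}\Lambda_\ell\,\frac{d\ell}\ell,\qquad H=\Lambda_{h/\lambda}-\bar\Lambda,\qquad\Delta(z,w)=\delta\,\varphi(z/h)H'(w-z),$$

$$A(w)=\frac1{f_0(w)}\int(z-w)\Delta(z,w)dz,\qquad B(w)=\frac1{f_0(w)}\int\Delta(z,w)dz.$$

The weights in $\bar\Lambda$ integrate to one. Averaging over many scales produces the logarithm in $\rho$. Lemma 3 collects the properties of these functions.

**B.1. Proof of Theorem 2 (i).** We construct two models $P_+$ and $P_-$ with coefficients

$$\beta^\pm(w)=we_1\pm A(w)e_j.$$

By Lemma 3 (i), these satisfy Assumptions M (2) and SC if $c_0$ is small, and $\beta_j^+(0)-\beta_j^-(0)\ge2\delta$. It remains to specify the law of $(Y,W^*)$ given $X=x$. When $|x_1|>1$, we write $s=x_j/x_1$, which is bounded.

*Step 1: construction for $|x_1|\le r$.* Let $[v]$ denote the unit mass at $v$. For each $w$, define a signed measure $\nu_w$ as follows.

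(a) If $|x_1|\le1$, let $\nu_w=x_jA(w)([1-x_1w]-[-x_1w])$.

(b) If $1<|x_1|\le r$, let $\nu_w$ be the image of $s\Delta(z,w)dz/f_0(w)$ under $z\mapsto x_1(z-w)$.

Put $B_x(w)=\nu_w(\mathbb R)$, which equals zero in case (a) and $sB(w)$ in case (b). By Lemma 3 (i) and (ii),

$$\int v\,\nu_w(dv)=x_jA(w),\qquad|\nu_w|(\mathbb R)\le\frac14,\qquad\int v^2|\nu_w|(dv)\lesssim c_0. \tag{B.1}$$

In case (b), the last bound holds because

$$x_1^2|s|\,\delta h/\lambda=c_0|x_1x_j|/\rho(h),$$

and $|x_1x_j|\lesssim\rho(h)$ by the choice of $r$.

Let $\mu_w$ be the sum of $|\nu_w|$ and its reflection about zero. Set $\pi_w=1-\mu_w(\mathbb R)\ge1/2$ and $d_w=x_jA(w)B_x(w)/\pi_w$. Under $P_\pm$, let $Y=x_1W^*+V$, where $(W^*,V)$ has the law

$$f_0(w)dw\,\big(\mu_w+\pi_w[d_w]\pm\nu_w\big)(dv). \tag{B.2}$$

This measure is nonnegative. Its marginal density in $w$ is $f_0(1\pm B_x)$, which integrates to one by Lemma 3 (iii). By Lemma 3 (i), this density satisfies Assumption M (3) for small $c_0$, and its second moment is at most $5/4$.

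Since $\mu_w$ is symmetric,

$$E_\pm[V|X=x,W^*=w]=\frac{x_jA(w)B_x(w)\pm x_jA(w)}{1\pm B_x(w)}=\pm x_jA(w).$$

Thus $U=V\mp x_jA(W^*)$ has conditional mean zero, and (1.1) holds exactly with $\beta^\pm$. By (B.1), the conditional variance of $U$ is $O(c_0)$, so it is at most $L$ for small $c_0$.

*Step 2: distance for $|x_1|\le r$.* In case (a), the two laws of $(Y,W^*)$ differ by $2x_j([1]-[0])(dy)\,f_0(w)A(w)dw$. In case (b), the two laws of $(Y/x_1,W^*)$ differ by $2s\Delta(z,w)dz\,dw$. Adding $\epsilon$ convolves these differences with $f_\epsilon$ in $w$.

Let $\mathcal H^2(x)$ be the squared Hellinger distance between the two laws of $(Y,W)$ given $X=x$. It is at most their $L^1$ distance. So Lemma 3 (iii) gives

$$\mathcal H^2(x)\lesssim\tau(h^{-\vartheta})\qquad\text{for }|x_1|\le r. \tag{B.3}$$

*Step 3: the tail $|x_1|>r$.* Here let $U=0$. Draw $Z$ from $f_0$ under both models, and set $Y=x_1Z$ and $W^*=w_\pm(Z)$, where $w_\pm$ is the inverse of the increasing map $w\mapsto w\pm sA(w)$. Then (1.1) holds with $\beta^\pm$.

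The density of $W^*$ is $f_0(w\pm sA(w))\{1\pm sA'(w)\}$. As $|A''|\lesssim c_0h^{p-2}$, it satisfies Assumption M (3) for small $c_0$. Its second moment is at most $4$. Hence $P_\pm\in\mathcal P(f_\epsilon)$.

By Assumption E (1), the squared Hellinger distance between two translates of $f_\epsilon$ is at most a constant times the squared shift. Conditioning on $Z$ and using $|w_\pm(Z)-Z|=|sA(w_\pm(Z))|$, we obtain

$$\mathcal H^2(x)\lesssim E\{w_+(Z)-w_-(Z)\}^2\lesssim s^2\int A^2\lesssim s^2c_0^2h^{2p+1}. \tag{B.4}$$

*Step 4: conclusion.* In the tail, $s=1$ if $j=1$, and $|s|\lesssim1/r$ otherwise. By (2.2), (B.3) and (B.4),

$$nE[\mathcal H^2(X)]\lesssim n\tau(h^{-\vartheta})+c_0^2.$$

By Assumption E (2), the left-hand side is at most $1/4$ for small $c_0$ and large $n$. The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds the total variation distance (Tsybakov, 2009, Section 2.4). So the two laws of the sample are within $1/2$ in total variation.

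The two target values differ by at least $2\delta$. Hence every estimator errs by at least $\delta$, with probability at least $1/4$, under one of the two models. $\square$

**B.2. Proof of Theorem 2 (ii) and (iii).** For (ii), let $f_\epsilon$ be proportional to $\Lambda^2$, rescaled to have unit variance. Its square root is a rescaled multiple of $|\Lambda|$, so Assumption E (1) holds. Its Fourier transform has compact support, so $\tau(t)=0$ for large $t$. Since $\mathcal P(f_\epsilon)\subset\mathcal P$, the claim follows from part (i) and Theorem 1.

For (iii), take $\phi=f_\epsilon*\Lambda_{2/t}$ in the definition of $\tau(t)$. The Fourier transform of $\chi=f_\epsilon-\phi$ vanishes on $[-t/2,t/2]$. The inequality $\|\chi\|_1\lesssim\|\chi^{\rm ft}\|_2+\|(\chi^{\rm ft})'\|_2$ then gives $\tau(t)\lesssim e^{-c_1t^2}$ for $t\ge1$ and some $c_1>0$. Choose $\vartheta<1$ with $2\vartheta\iota>1$. Then Assumption E holds, and part (i) and Theorem 1 apply.

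With repeated measurements, the average is a single measurement with normal error. The deviations from the average are independent of $(Y,X,W^*)$ and of the average error, and they have the same law under $P_+$ and $P_-$. So they do not change the Hellinger distance. $\square$

**B.3. Proof of Theorem 3.** For (i), use the construction in Section B.1 with $h=(\log n)^{-\iota}$ and with $\vartheta<1$ such that $2\vartheta\iota>1$. Since $r\to\infty$ and $X$ is bounded, the tail region is empty for large $n$. By Section B.2, $n\tau(h^{-\vartheta})\to0$, and the claim follows from (B.3).

For (ii), let $W^*\sim N(0,1)$ be independent of $X$, and let $U=0$. Take $\beta^\pm(w)=\pm h^p\cos(w/h)e_j$ with $h=c_1(\log n)^{-1/2}$. Assumption M holds, and the target values differ by $2h^p$.

Given $(X,W)$, the variable $W^*$ is normal with variance $v=\sigma^2/(1+\sigma^2)$. By its Fourier series, the conditional density of $W^*/h$ modulo $2\pi$ is within $O(e^{-v/(2h^2)})$ of the uniform density. The cosine of a uniform angle is symmetric about zero. So the two laws of $(Y,X,W)$ are within $O(e^{-v/(2h^2)})$ in total variation. This is $o(1/n)$ for small $c_1$, and the claim follows as in Step 4 of Section B.1. $\square$

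## APPENDIX C. LEMMAS

Lemmas 1 and 2 use the assumptions and notation of Appendix A. Lemma 3 uses those of Appendix B.

**Lemma 1.** *Let $r\ge2$, and let $J\subset N$ be an interval of length $\ell\ge1/r$. Let $\Psi$, which may depend on $X$, vanish outside $J$, be bounded by one, and be $(1/\ell)$-Lipschitz on $\mathbb R$. Then, on $\{|X_1|>r\}$:*

*(i): $E[(1+\xi^2)1\{Z\in J\}|X]\lesssim\ell$.*

*(ii): $|E[\Psi(Z)|X]-\int\Psi(z)g(z|X)dz|\lesssim1/r$.*

*(iii): $|E[\Psi(Z)\xi|X]|\lesssim r^{-2}\log r$.*

*Proof.* All expectations are conditional on $X$. By Assumption M (1), $E[\Psi(Z)\epsilon]=0$ and $E[\epsilon^21\{Z\in J\}]\le L\,P(Z\in J)$. So we may replace $\xi$ by $\xi-\epsilon$, which is $O(1+|W^*|)$ on $\{Z\in J\}$.

If $W^*\notin I$, then $\Psi(Z^*)=0$, and $Z\in J$ requires $|D|\ge1/(2L)$. By (A.1), this event contributes $O(r^{-2})$ to each of the three quantities. From now on, expectations are restricted to $\{W^*\in I\}$, where $Z^*$ has a bounded density on a bounded interval. Let $d$ be the distance from $Z^*$ to $J$. Then

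$$P(d\le\ell)\lesssim\ell,\qquad P(d>\ell,\,Z\in J)\lesssim\int_\ell^\infty\frac{dt}{r^2t^2}=\frac1{r^2\ell}\le\frac1r. \tag{C.1}$$

This proves (i).

For (ii), the integral equals $E[\Psi(Z^*)]$. The difference $|\Psi(Z)-\Psi(Z^*)|$ is at most $|D|/\ell$ when $d\le\ell$, and at most $1\{Z\in J\}$ when $d>\ell$. Now apply (A.1) and (C.1).

For (iii), recall that $\theta(Z^*)=\gamma'(Z^*)\beta_{-1}(W^*)$. On $\{Z\in J\}$, Taylor's theorem gives

$$\xi-\epsilon=\gamma(Z^*)-\gamma(Z)+\frac{X_{-1}^\top\theta(Z)}{X_1}=-\gamma'(Z^*)\frac U{X_1}+O\Big(D^2+\frac{|D|}r\Big).$$

The remainder contributes $O(r^{-2})$. In the leading term we may replace $\Psi(Z)$ by $\Psi(Z)-\Psi(Z^*)$, because $E[U|X,W^*]=0$.

This difference is at most $|D|/\max(\ell,d)$ in absolute value. Indeed, if $d>\ell$, it vanishes unless $|D|\ge d$. Since $E[|DU/X_1|\,|\,X,W^*]\lesssim r^{-2}$, the leading term is bounded by a constant times

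$$r^{-2}E[1/\max(\ell,d)]\lesssim r^{-2}\{1+\log(1/\ell)\}\lesssim r^{-2}\log r.\qquad\square$$

**Lemma 2.** *Let $\psi(z,Z,X)$ be continuously differentiable in $z\in J_n$, vanish when $|Z-z|>a$, and satisfy $|\psi|+a|\partial_z\psi|\lesssim1$. Let $\zeta$ be either $1$ or $\xi$, and put $V(z)=a^{-1}(\hat E-E_r)[\psi(z,Z,X)\zeta]$. Then $\sup_{J_n}|V|=O_p(a^p)$.*

*Proof.* By Lemma 1 (i), $E[V(z)^2]\lesssim1/(ma)$ and $E[V'(z)^2]\lesssim1/(ma^3)$. Each point of $J_n$ lies in a subinterval of length $a$, so

$$\sup_{J_n}V^2\le\frac2a\int_{J_n}V^2+2a\int_{J_n}(V')^2.$$

The expectation of the right-hand side is $O(|J_n|/(ma^2))$, which is $O(a^{2p})$ by (A.2). $\square$

**Lemma 3.** *For small $h$, the following hold uniformly in $w\in\mathbb R$.*

*(i): $(1+w^2)|A^{(l)}(w)|\lesssim\delta h^{-l}$ for $0\le l\le p$, and $|B^{(l)}(w)|\lesssim\delta h^{-1-l}$ for $l=0,1$. Also, $\int A^2\lesssim\delta^2h$ and $A(0)\ge\delta$.*

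*(ii): $\int|\Delta(z,w)|dz\lesssim f_0(w)\,\delta\lambda/h$ and $\int(z-w)^2|\Delta(z,w)|dz\lesssim f_0(w)\,\delta h/\lambda$.*

*(iii): $\int f_0B=0$, and $\|(f_0A)*f_\epsilon\|_1+\int\|\Delta(z,\cdot)*f_\epsilon\|_1dz\lesssim\tau(h^{-\vartheta})$.*

*Proof.* The function $\Delta$ vanishes unless $|z|\le h$, and every scale in $H$ is at most $h^\vartheta$. As $\Lambda$ is a Schwartz function, for all fixed $l$ and $M$,

$$|\partial_w^l\Delta(z,w)|\lesssim\delta h^M|w|^{-M}\qquad\text{for }|w|\ge1.$$

The function $1/f_0$ is a polynomial, so the region $|w|\ge1$ is negligible in (i) and (ii). On $|w|\le1$, the function $1/f_0$ and its derivatives are bounded.

(i) Let $\varphi_h=\varphi(\cdot/h)$, $\tilde\Lambda(u)=-u\Lambda'(u)$ and $\tilde H(u)=-uH'(u)$. Then $\tilde H$ is obtained from $H$ by replacing $\Lambda$ with $\tilde\Lambda$. Also, $\tilde\Lambda^{\rm ft}(t)=\{t\Lambda^{\rm ft}(t)\}'$, which equals one on $[-1,1]$. We have

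$$f_0A=\delta\,\varphi_h*\tilde H,\qquad f_0B=\delta\,\varphi_h'*H,\qquad\|H\|_1+\|\tilde H\|_1\lesssim1.$$

Young's inequality gives the upper bounds.

For $A(0)$, note that $(\varphi_h*\tilde\Lambda_{h/\lambda})(0)=\int\varphi(-u/\lambda)\tilde\Lambda(u)du\to1$. Also, $|\varphi_h*\tilde\Lambda_\ell|\lesssim h/\ell$, and the weighted average of this bound over $\ell$ is $O(1/\lambda)$. Hence $A(0)/\delta\to\pi/2$.

(ii) The first bound follows from $\|H'\|_1\lesssim\lambda/h$. For the second, we have $\int u^2|\Lambda_{h/\lambda}'(u)|du\lesssim h/\lambda$, and for every $u\neq0$,

$$u^2|\bar\Lambda'(u)|\lesssim\frac1\lambda\int_0^\infty\Big(\frac u\ell\Big)^2\Big|\Lambda'\Big(\frac u\ell\Big)\Big|\frac{d\ell}\ell=\frac1\lambda\int_0^\infty v|\Lambda'(v)|dv\lesssim\frac1\lambda.$$

The claim follows because $\varphi_h\le1$ and $\int\varphi_h\le2h$.

(iii) The Fourier transforms of $H'$ and $\tilde H$ vanish on $[-h^{-\vartheta},h^{-\vartheta}]$. So do those of $f_0A$, $f_0B$ and each $\Delta(z,\cdot)$. In particular, $\int f_0B=0$.

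Let $\chi$ be any of these functions. If $\phi^{\rm ft}$ vanishes outside this interval, then $\chi*f_\epsilon=\chi*(f_\epsilon-\phi)$. Hence $\|\chi*f_\epsilon\|_1\le\|\chi\|_1\tau(h^{-\vartheta})$. Finally, $\|f_0A\|_1\lesssim\delta h$ and $\iint|\Delta|\lesssim\delta\lambda$, and both are bounded. $\square$

## REFERENCES

[1] Andrews, D. W. K. and M. M. A. Schafgans (1998) Semiparametric estimation of the intercept of a sample selection model, *Review of Economic Studies*, 65, 497-517.

[2] Ben-Moshe, D., D'Haultfœuille, X. and A. Lewbel (2017) Identification of additive and polynomial models of mismeasured regressors without instruments, *Journal of Econometrics*, 200, 207-222.

[3] Bodik, J. and N. Thams (2026) Extreme proxies for causal identification: deconfounding with outliers, arXiv:2610.34002.

[4] Chamberlain, G. (1986) Asymptotic efficiency in semi-parametric models with censoring, *Journal of Econometrics*, 32, 189-218.

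[5] Chesher, A. (1991) The effect of measurement error, *Biometrika*, 78, 451-462.

[6] Dong, H., Otsu, T. and L. Taylor (2022) Estimation of varying coefficient models with measurement error, *Journal of Econometrics*, 230, 388-415. Our comparisons refer to the working paper version.

[7] Evdokimov, K. S. and A. Zeleneev (2024) Nonparametric identification and estimation with non-classical errors-in-variables, arXiv:2403.11309.

[8] Fan, J. and Y. K. Truong (1993) Nonparametric regression with errors in variables, *Annals of Statistics*, 21, 1900-1925.

[9] Fan, J. and W. Zhang (1999) Statistical estimation in varying coefficient models, *Annals of Statistics*, 27, 1491-1518.

[10] Hastie, T. and R. Tibshirani (1993) Varying-coefficient models, *Journal of the Royal Statistical Society*, B 55, 757-779.

[11] Holzmann, H. and A. Meister (2020) Rate-optimal nonparametric estimation for random coefficient regression models, *Bernoulli*, 26, 2790-2814.

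[12] Khan, S. and E. Tamer (2010) Irregular identification, support conditions, and inverse weight estimation, *Econometrica*, 78, 2021-2042.

[13] Manski, C. F. (1975) Maximum score estimation of the stochastic utility model of choice, *Journal of Econometrics*, 3, 205-228.

[14] McMurry, T. L. and D. N. Politis (2004) Nonparametric regression with infinite order flat-top kernels, *Journal of Nonparametric Statistics*, 16, 549-562.

[15] Schennach, S. M. and Y. Hu (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information, *Journal of the American Statistical Association*, 108, 177-186.

[16] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer.

[17] van der Vaart, A. W. and J. A. Wellner (1996) *Weak Convergence and Empirical Processes*, Springer.
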